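\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Polynomial-Time Learning of Deep Perceptrons\\ from Ensemble Teachers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study a true teacher, ensemble teachers and a student that are all multilayer perceptrons with sign units, of width $N$ and depth $L$. The true teacher has Gaussian weights, and the ensemble teachers are independent perturbations of it. For $L\le N$, learning such a network from its own answers by statistical queries is known to become exponentially hard as the depth grows. We prove that the network can be learned when polynomially many ensemble teachers answer the same random inputs. From their binary answers alone, a polynomial-time student recovers every weight of the true teacher to any inverse-polynomial accuracy, at any polynomial depth. For $L=N$ this holds for teachers that are almost perfect, and also for teachers whose generalization error tends to $1/2$. If the teachers are used one at a time, in turn or randomly, the exponential lower bound remains.

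keywords: ensemble teachers, multilayer perceptron, generalization error, statistical queries, distillation

\section{Introduction}
A student that learns from examples can fail for two reasons. The examples may be wrong, because the teacher who supplies them is imperfect. Or they may be correct, and even determine the rule, while no feasible computation extracts the rule from them.

Miyoshi and Okada \cite{MO} examined the first difficulty. They placed $K$ ensemble teachers around a true teacher and let the student see only the ensemble. For linear perceptrons, the direction of the student approaches that of the true teacher when the ensemble is generated independently, $K\to\infty$, and the learning rate tends to zero. Utsumi, Miyoshi and Okada \cite{UMO} obtained a corresponding result for Hebbian learning by one sign unit. In both works, the deviations of the teachers are a loss that averaging repairs.

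The second difficulty is severe in deep networks. Das, Gollapudi, Kumar and Panigrahy \cite{Das} showed that learning a random multilayer perceptron with sign units by statistical queries has a cost exponential in the depth; see also \cite{AAK}. The positive results closest to this problem change the network or give access to its interior. They treat Lipschitz units at constant depth and constant accuracy \cite{DSV}, sparse generative networks \cite{ABGM}, ReLU networks with chosen inputs \cite{Carlini}, or teachers who also report majorities of their hidden gates \cite{Daniely}. Distillation from an ensemble \cite{Hinton} has been proved useful for two-layer networks on specially structured data \cite{AL}.

In this paper, we show that the first difficulty can remove the second. We take the networks of \cite{Das} and an ensemble generated independently around the true teacher, as in \cite{MO}. The student receives random inputs together with the answer of each ensemble teacher. It chooses no input and sees no hidden unit or real-valued output. We prove that it can recover all weights in polynomial time (Theorem \ref{thm:main}). For example, let $L=N$. The student then reaches any inverse-polynomial generalization error from teachers that are each asymptotically no better than a coin. A statistical-query student needs resources $e^{\Omega(N)}$ to beat a coin, whether it learns from the true teacher or from the ensemble teachers one at a time (Theorem \ref{thm:lower}). We know of no earlier polynomial-time guarantee for dense random sign networks of growing depth that uses only their binary outputs.

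The student looks for inputs on which the whole disagreement of the ensemble is caused by one hidden unit. That disagreement marks a decision boundary is the idea of query by committee \cite{QBC}. That faulty copies of a device reveal its interior is the idea of fault analysis \cite{BS}, which has been used to extract the last layer of a network with controlled faults \cite{SNIFF}. Layerwise recovery from pairwise correlations appears in \cite{ABGM}. Here the perturbations are unknown and affect all weights at once. The new steps are an extremal property of the covariance of the answers, which certifies that a single unit of a specified layer is responsible, and a proof that the informative inputs span the input space of every unit.

\section{Model}
A network $W$ has hidden units $u=(l,j)$, with $1\le l\le L$ and $1\le j\le N$, and an output unit $o$ in layer $L+1$. Each unit has a weight vector $W_u\in\mathbb R^N$. We take $N$ odd. The components of an input $x$ are drawn independently from ${\cal N}(0,1/N)$, and
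\begin{equation}
h^0=\frac{x}{\|x\|},\qquad
h^l_j=\frac{\sgn(W_{(l,j)}\cdot h^{l-1})}{\sqrt N},\qquad
f_W(x)=\sgn(W_o\cdot h^L).
\end{equation}
We call the unit vector $h^l$ the \emph{code} in layer $l$, and the inner product of two codes their \emph{overlap}. For a unit $u$ in layer $l$, the number $W_u\cdot h^{l-1}$ is its \emph{field}.

The true teacher $A$ and the ensemble teachers $B_1,\dots,B_K$ are given by
\begin{equation}
A_u\sim{\cal N}(0,I),\qquad
B_{ku}=\frac{A_u+\theta Z_{ku}}{\sqrt{1+\theta^2}},\qquad
Z_{ku}\sim{\cal N}(0,I),
\end{equation}
where all $A_u$ and $Z_{ku}$ are independent and then fixed. The direction cosine between $A_u$ and $B_{ku}$ is close to $R_B=(1+\theta^2)^{-1/2}$, and that between two ensemble teachers is close to $R_B^2$. This is the case of rich variety in \cite{MO}. Unless stated otherwise, codes $h^l(x)$ and fields $z_u(x)$ refer to $A$.

An example is an input $x$ with answers $y_1(x),\dots,y_K(x)$. Each answer is $f_{B_k}(x)$, reversed independently with a fixed probability $\nu\in[0,1/2)$. The student knows $N,L,\theta$ and $\nu$, and outputs a network $J$. We write $P$ and $\langle\cdot\rangle$ for probability and mean over inputs, with the weights fixed. The generalization error is
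\begin{equation}
\epsilon_g(J)=P\bigl(f_J(x)\ne f_A(x)\bigr).
\end{equation}

We fix any $b\ge2$ and let $N\to\infty$ with
\begin{equation}
N^{-b}\le\theta\le\min\left\{N^{-5/3},\ \frac{(\log N)^{1/3}}{NL}\right\}.
\label{eq:range}
\end{equation}
In particular $L\le N^b$. Positive constants $c,C$ depend only on $b$ and may change from line to line. A quantity is \emph{negligible} if it is $N^{-\omega(1)}$, and ``with high probability'' means with probability $1-o(1)$. We put
\begin{equation}
T=(\log N)^{2/3},\qquad \delta=N^{-3b},\qquad \zeta=e^{-\log^2N}.
\end{equation}
Thus $NL\theta T\le\log N$, while $e^{-T^2/2}$ and $\zeta$ are negligible.

Finally, let $\kappa(r)=\frac2\pi\arcsin r$ and $\mu(a)=2\Phi(a)-1$, where $\Phi$ is the normal distribution function. For standard normal variables $g,g'$ with correlation $\rho$, Plackett's identity \cite{Plackett} reads
\begin{equation}
\Cov\bigl(\sgn(a+g),\sgn(a'+g')\bigr)
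=\frac2\pi\int_0^\rho
\exp\left(-\frac{a^2-2raa'+a'^2}{2(1-r^2)}\right)\frac{dr}{\sqrt{1-r^2}}.
\label{eq:plackett}
\end{equation}

\section{Theory}
\subsection{Generalization error of ensemble teachers}
The angles allowed by Eq.~(\ref{eq:range}) are small, but a deep network amplifies them.

\begin{proposition}\label{prop:error}
Averaged over the weights,
$\epsilon_g(B_k)=\frac12\left(1-e^{-NL\theta/\pi}\right)+o(1)$.
\end{proposition}

\begin{proof}
Follow $A$ and $B_k$ on one input. As long as their codes agree, each unit disagrees independently with probability $\arctan(\theta)/\pi$. Hence no unit disagrees with probability $e^{-NL\theta/\pi}+o(1)$. The first disagreement falls in the last $2\log^2N$ layers with probability $O(N\theta\log^2N)=o(1)$.

Suppose it comes earlier. With high probability, the fraction $d$ of disagreeing units in that layer lies in $[1/N,3/4]$. For $d$ in this range, the next fraction is a binomial average with mean $\arccos(R_B(1-2d))/\pi$. This mean is at least $N^{-1/2}/2$, at least $\min(4d/3,1/3)$, and at most $2/3$. By Chernoff's bound, the next fraction lies between $\min(5d/4,1/4)$ and $3/4$, except with probability $e^{-c\sqrt N}$. Within $\log^2N$ layers the overlap $1-2d$ therefore enters $[-1/2,1/2]$. By Lemma \ref{lem:chain}(b) in the appendix, the outputs then have correlation $o(1)$.
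\end{proof}

\subsection{Order parameters}
Let $\bar A$ be obtained by rounding each weight of $A$ to the nearest multiple of $\delta$. Then $\|\bar A_u-A_u\|\le\theta$. The student will find $\bar A$ layer by layer. Fix the layer $l$ that is being learned, and write $h=h^{l-1}(x)$ and $h'=h^{l-1}(x')$.

Call $x$ \emph{$l$-stable}, or simply stable, if all fields of $\bar A$ in the layers below $l$ have modulus at least $2T\theta$. This condition depends only on those layers. By induction on the layers, on a stable input $A$ and $\bar A$ have the same codes below $l$, and the fields of $A$ there have modulus at least $T\theta$. Conversely, $x$ is stable if these fields of $A$ have modulus at least $3T\theta$.

Let $B$ be a fresh ensemble teacher with perturbation $Z$. Let $Y_x$ be the output of the hybrid network that uses $A$ below layer $l$ and $B$ from layer $l$ on. For stable $x$, we have $Y_x=f_B(x)$ except with negligible probability over $Z$. Our order parameters are
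\begin{equation}
m(x)=\E_ZY_x,\qquad q(x,x')=\E_ZY_xY_{x'}.
\end{equation}
The student measures them by
\begin{equation}
\hat m(x)=\frac{\sum_ky_k(x)}{(1-2\nu)K},\qquad
\hat q(x,x')=\frac{\sum_ky_k(x)y_k(x')}{(1-2\nu)^2K}.
\end{equation}
In the hybrid network, a unit $u$ of layer $l$ outputs
\begin{equation}
S_u(x)=\sgn(a_u+Z_u\cdot h),\qquad a_u=z_u(x)/\theta .
\end{equation}

For a hidden unit $u$ of layer $l$, run $A$ twice on $x$, with the output of $u$ fixed first to $+$ and then to $-$. We say that $x$ \emph{exposes} $u$ if the two final outputs differ and, in both runs, all other fields from layer $l$ on have modulus at least $T\theta$. By convention, every input exposes $o$. If $x$ exposes $u$, then
\begin{equation}
Y_x=\pm S_u(x)\quad\text{except with negligible probability over }Z,
\label{eq:expose}
\end{equation}
with a sign that does not depend on $Z$.

\subsection{Recognition of a single unit}
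The student does not know which inputs expose a unit, and most inputs involve several units in different layers. The next lemma gives a certificate. Let $l\le L$, $\rho=h\cdot h'$ and $\tau>0$. Call the pair $(x,x')$ \emph{contracting} if, with probability at least $1-\tau$ over $Z$, its overlaps in the layers $l,\dots,L$ of the hybrid network all have modulus at most $3|\rho|/4$.

\begin{lemma}\label{lem:seed}
Suppose that $(x,x')$ is contracting, that $1/N\le|\rho|\le1/4$, and that
\[
|\Cov(Y_x,Y_{x'})|\ge\kappa(|\rho|)-2\tau .
\]
Then there are a unit $u$ in layer $l$ and a sign $\varsigma$ such that
\[
\Pr_Z\bigl(Y_x\ne\varsigma\sgn(Z_u\cdot h)\bigr)\le C\sqrt{NL\tau}.
\]
\end{lemma}

\begin{proof}
We first bound the correlation coefficient of two thresholded Gaussians. For $|r|\le1/4$, the exponential in Eq.~(\ref{eq:plackett}) is at most $e^{-2(a^2+a'^2)/5}$. Comparing a square with the disc of equal area gives P\'olya's inequality $1-\mu(a)^2\ge e^{-2a^2/\pi}$. Since $2/5-1/\pi>1/13$, Gaussians with correlation $r\in[-1/4,1/4]$ satisfy
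\begin{equation}
\bigl|\operatorname{Corr}\bigl(\sgn(a+g),\sgn(a'+g')\bigr)\bigr|\le\kappa(|r|)\,e^{-a^2/13}.
\label{eq:corr}
\end{equation}

Let ${\cal F}_i$ be generated by the perturbations of the layers $l,\dots,i$. Put $\Delta_i=\E[Y_x|{\cal F}_i]-\E[Y_x|{\cal F}_{i-1}]$, and define $\Delta_i'$ from $x'$ in the same way. Then
\[
\Cov(Y_x,Y_{x'})=\sum_{i=l}^{L+1}\E\Delta_i\Delta_i'.
\]
Given ${\cal F}_{i-1}$, the variable $\Delta_i$ is a centered function of the outputs of layer $i$ on $x$. The pairs of outputs on $x$ and $x'$ are independent across units. Standardize the outputs on $x$ to $\chi_j$ and those on $x'$ to $\chi'_j$. Expand $\Delta_i$ and $\Delta_i'$ in the orthonormal products $\chi_I=\prod_{j\in I}\chi_j$ and $\chi_I'$, as in \cite{Wits}. Only equal sets $I$ contribute to the covariance, each with the factor $\prod_{j\in I}\E\chi_j\chi'_j$.

Write $\kappa=\kappa(|\rho|)$. For $i=l$, Eq.~(\ref{eq:corr}) bounds the modulus of this factor by $\kappa e^{-a_j^2/13}$ when $I=\{j\}$, and by $\kappa^2\le3\kappa/4$ when $|I|\ge2$. For $i>l$ it is at most $\kappa(3|\rho|/4)\le3\kappa/4$, outside an ${\cal F}_{i-1}$-measurable event of probability at most $\tau$. On that event the conditional covariance has modulus at most $1$.

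Let $\beta_j$ be the coefficient of $\chi_j$ in $\Delta_l$. Bound each product of two coefficients by half the sum of their squares. Since $Y_x$ and $Y_{x'}$ have variance at most $1$,
\[
|\Cov(Y_x,Y_{x'})|\le\frac\kappa2\Bigl[\sum_j\beta_j^2e^{-a_j^2/13}
+\frac34\Bigl(1-\sum_j\beta_j^2\Bigr)+1\Bigr]+L\tau .
\]
The hypothesis therefore gives
\begin{equation}
\frac14\Bigl(1-\sum_j\beta_j^2\Bigr)+\sum_j\beta_j^2\bigl(1-e^{-a_j^2/13}\bigr)
\le\frac{2(L+2)\tau}{\kappa}\le CNL\tau=:d.
\label{eq:deficit}
\end{equation}
We may assume $d\le1$.

From now on $\chi_j$ refers to layer $l$. Let $\bar S_j=\sgn(Z_{(l,j)}\cdot h)$. Its correlation with $\chi_j$ is at least $1-|\mu(a_j)|$, so $\E(\chi_j-\bar S_j)^2\le2\min(1,|a_j|)$. These differences are centered and independent. By Eq.~(\ref{eq:deficit}) and the Cauchy--Schwarz inequality, $\ell=\sum_j\beta_j\bar S_j$ satisfies $\E(Y_x-\ell)^2\le C\sqrt d$. The Boolean function $\sgn\ell$ is pointwise at least as close to $\ell$ as $Y_x$ is.

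We now use the Friedgut--Kalai--Naor theorem \cite{FKN}. It states that a Boolean function of independent uniform signs, within squared $L^2$ distance $e$ of a homogeneous linear form, equals one coordinate or its negative with probability at least $1-Ce$. Thus $\sgn\ell$, and hence $Y_x$, equals some $\pm\bar S_j$ except with probability $C\sqrt d$.
\end{proof}

One certified input lets the student read the field of the same unit on other inputs. Let $x_0$ have code $h_0$ in layer $l-1$, and let $\rho=h\cdot h_0$. Define
\[
G(a)=\E[\sgn(a+g)\sgn g'],
\]
where $g,g'$ are standard normal with correlation $|\rho|$. Given a tolerance $\xi$, say that $x_0$ \emph{accepts} $x$ if
\begin{equation}
|\hat m(x)|\le0.7\quad\text{and}\quad
|\hat q(x,x_0)|\ge G\bigl(\mu^{-1}(\hat m(x))\bigr)-8\xi .
\label{eq:accept}
\end{equation}
In that case, put
\begin{equation}
\hat a(x)=\mu^{-1}\bigl(\sgn(\rho\,\hat q(x,x_0))\,\hat m(x)\bigr).
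\end{equation}

\begin{lemma}\label{lem:read}
Suppose $\Pr_Z(Y_{x_0}\ne\varsigma\sgn(Z_u\cdot h_0))\le\xi$. Let $s\le|\rho|\le1/4$ and $\xi\le cs$, and suppose that $\hat m(x)$ and $\hat q(x,x_0)$ have errors at most $\xi$.

(a) If $|a_u|\le1$ and Eq.~(\ref{eq:expose}) holds with failure probability at most $\xi$, then $x$ is accepted.

(b) Every accepted $x$ satisfies $|\hat a(x)-\varsigma a_u|\le C\sqrt{\xi/s}$.
\end{lemma}

\begin{proof}
Put $a=a_u$, $g=Z_u\cdot h$ and $g_0=Z_u\cdot h_0$. The measured $\hat q$ is within $3\xi$ of $\varsigma\E[Y_x\sgn g_0]$. The function $G$ is even and positive, and $|G(a)-G(a')|\le|\mu(a)-\mu(a')|$.

Under the hypothesis of (a), $\hat m$ is within $3\xi$ of $\pm\mu(a)$, and $|\hat q|\ge G(a)-5\xi$. Since $\mu(1)<0.69$, both conditions in Eq.~(\ref{eq:accept}) follow.

For (b), note that $Y_x$ depends on $Z_u$ only through $S_u(x)$. Hence
\[
\E[Y_x|Z_u]=\beta+\alpha\sgn(a+g),\qquad
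\E[Y_x\sgn g_0]=\alpha\sgn(\rho)G(a),
\]
where $|\alpha|+|\beta|\le1$. By Eq.~(\ref{eq:plackett}), $G\ge cs$ on $[-2,2]$. Acceptance thus implies $|\hat q|>3\xi$, so $\alpha\ne0$ and $\sgn(\rho\hat q)=\varsigma\sgn\alpha$.

Let $F(g)=\sgn(\alpha)\E[Y_x|Z_u]$, and define $a_*$ by $\mu(a_*)=\E F$. Then $|a_*|\le2$ and $|\hat a-\varsigma a_*|\le C\xi$. Put
\[
F_*(g)=\sgn(a_*+g),\qquad \psi(g)=\mu\bigl(|\rho|g/\sqrt{1-\rho^2}\bigr).
\]
We have $\E F_*\psi=G(a_*)$, and acceptance gives $\E F\psi=|\alpha|G(a)\ge G(a_*)-12\xi$. Because $F$ and $F_*$ have the same mean and $\psi$ is increasing,
\[
12\xi\ge\E(F_*-F)\psi=\E\,|F_*(g)-F(g)|\,|\psi(g)-\psi(-a_*)| .
\]
Let $d=\min(1,|a-a_*|)$. On the interval $(-a_*-d,-a_*+d)$ the function $F$ is constant, while $F_*$ changes sign at the midpoint. So $|F_*-F|\ge1$ on one half of the interval. Since $\psi'\ge cs$ on $[-3,3]$, the right side is at least $csd^2$. This proves (b).
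\end{proof}

\subsection{Abundance of informative inputs}
It is not enough that many inputs expose a unit. Their codes must also span $\mathbb R^N$, for the one network $A$ that was drawn. We therefore follow a second-moment matrix while the conditions on the inputs are imposed one unit at a time.

Let $\omega$ be a random input or a pair of independent inputs. Let $\phi(\omega)$ be a vector of dimension at most $N$ and norm at most $1$. For an event $E$, put
\[
M(E)=\langle\phi\phi^\top\one_E\rangle+\zeta I.
\]
A \emph{frame} is a function $V(\omega)\in\mathbb R^{N\times d}$ with $d\le4$. Call it \emph{spread} if, for independent $\omega,\omega'$, the following holds with probability at least $1-\zeta^3$: the singular values of $V(\omega)$ lie in $[1/2,2]$, and $\|V(\omega)^\top V(\omega')\|\le N^{-1/10}$. Lemma \ref{lem:frames} in the appendix shows that, with high probability, all frames used below are spread.

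\begin{lemma}\label{lem:sieve}
Let $v\sim{\cal N}(0,I)$ be independent of $E$, $\phi$ and the frames. Each of the following holds with probability at least $1-N^{-3b}$.

(a) If $e_1(\omega),\dots,e_d(\omega)$, $d\le4$, are unit vectors, each of them spread, then
\[
M\bigl(E\cap\{|v\cdot e_i|\ge3T\theta\ \text{for all }i\}\bigr)\succeq(1-CT\theta)M(E).
\]

(b) If $V$ is spread, $\|z_*\|\le3$ and $\zeta\le w\le1$, then
\[
M\bigl(E\cap\{\|V^\top v-z_*\|\le w\}\bigr)\succeq(w/2)^CM(E).
\]
\end{lemma}

\begin{proof}
Discard from $E$ those $\omega$ whose singular values are out of range. This costs at most a factor $1-\zeta^2$. Let $U=V(V^\top V)^{-1/2}$, which has orthonormal columns.

Put $t=\lceil60b\rceil+20$. Call $\psi:\mathbb R^d\to[-2,2]$ \emph{flat with mean} $\bar\psi$ if $\E\psi(g)Q(g)=\bar\psi\,\E Q(g)$ for standard Gaussian $g$ and every polynomial $Q$ of degree at most $t$. Suppose that the functions $\psi_\omega$ are flat with a common mean. Their Hermite components of degrees $1,\dots,t$ vanish, so
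\[
\bigl|\Cov_v\bigl(\psi_\omega(U^\top v),\psi_{\omega'}(U'^\top v)\bigr)\bigr|\le4\|U^\top U'\|^{t+1}.
\]
Let $\tilde\phi=M(E)^{-1/2}\phi\one_E$. Then $\|\tilde\phi\|^2\le1/\zeta$ and $\langle(\tilde\phi\cdot\tilde\phi')^2\rangle\le N$. Writing the squared Frobenius norm as a mean over two independent points, we obtain
\[
\E_v\bigl\|\langle\tilde\phi\tilde\phi^\top(\psi_\omega(U^\top v)-\bar\psi)\rangle\bigr\|_F^2
\le4N(4N^{-1/10})^{t+1}+4\zeta\le N^{-6b}.
\]
Hence, except with probability $N^{-4b}$,
\begin{equation}
-\theta M(E)\preceq\langle\phi\phi^\top\one_E(\psi_\omega(U^\top v)-\bar\psi)\rangle\preceq\theta M(E).
\label{eq:flat}
\end{equation}

(a) Let $w=3T\theta$. The Gaussian Gram matrix on $[-1,1]$ of the polynomials of degree at most $t$ is invertible. So there is a polynomial $Q$, with $|Q|\le C_1w$ on $[-1,1]$, such that $Q\one_{[-1,1]}$ and $\one_{[-w,w]}$ have the same Gaussian moments up to degree $t$. The function
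\[
\psi=\one_{[-w,w]}-Q\one_{[-1,1]}+C_1w
\]
is flat with mean $C_1w$ and dominates $\one_{[-w,w]}$. By Eq.~(\ref{eq:flat}), each of the $d$ conditions removes at most $(C_1w+\theta)M(E)$.

(b) Let ${\cal B}\subset\mathbb R^d$ be a unit ball whose center has norm at most $7$. As above, there is a polynomial $Q$ such that $Q\one_{\cal B}$ has the same Gaussian moments as the constant $1$, up to degree $t$. By compactness, $|Q|\le1/c_1$ on ${\cal B}$, uniformly in the center. Thus $c_1Q\one_{\cal B}$ is flat with mean $c_1\le1$ and is at most $\one_{\cal B}$. By Eq.~(\ref{eq:flat}), requiring $U^\top v$ to lie in such a ball, which may depend on $\omega$, retains at least $(c_1/2)M(E)$.

To reach a small ball we repeat this step. Let $n=\lceil\log_2(2/w)\rceil$. Write $v=\sum_{i=0}^n\sigma_iv_i$ with independent standard Gaussian vectors $v_i$, where $\sigma_i=\sqrt3\,2^{-i-1}$ for $i<n$ and $\sigma_n=2^{-n}$. Put $z'=(V^\top V)^{-1/2}z_*$, so that $\|z'\|\le6$. For $i=0,\dots,n$ in turn, impose
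\[
\|U^\top(\sigma_0v_0+\dots+\sigma_iv_i)-z'\|\le2^{-i}.
\]
Given the earlier steps, this asks $U^\top v_i$ to lie in a ball of radius at least $1$ whose center has norm at most $7$. The last condition implies $\|V^\top v-z_*\|\le w$. The total factor is $(c_1/2)^{n+1}\ge(w/2)^C$, and there are $O(\log^2N)$ steps.
\end{proof}

For a constant $D$, define the event
\begin{equation}
H_l=\Bigl\{x,x'\text{ are $l$-stable and }\sqrt{D\log N/N}\le|h\cdot h'|\le1/4\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:stable}
With high probability, the following hold for all $l\le L+1$.

(a) $P(x\text{ is stable})\ge N^{-C}$ and $\langle hh^\top\one_{\rm stable}\rangle\succeq N^{-C}I$.

(b) $P(H_l)\ge N^{-C'}$, where $C'$ depends only on $b$ and $D$.
\end{lemma}

\begin{proof}
(a) Apply Lemma \ref{lem:sieve}(a) with $\phi=1$ to the hidden units in order. All their fields have modulus at least $3T\theta$ with probability at least $(1-CT\theta)^{NL}-\zeta\ge N^{-C}$. This is the first claim.

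For $l=1$, the matrix is $I/N$. For $l\ge2$, fix a unit $u=(l-1,i)$. Let $E$ be the event that all conditions of $l$-stability hold, except possibly the one at $u$. Let $\phi$ be $h$ with its $i$th component replaced by $N^{-1/2}$. Neither depends on $A_u$. The events
\[
E_\pm=E\cap\{|A_u\cdot h^{l-2}\mp2|\le1\}
\]
are disjoint and imply stability. Lemma \ref{lem:sieve}(b) gives $M(E_\pm)\succeq cM(E)$.

Given a unit vector $e$, choose $i$ with $e_i^2\ge1/N$. Let $e^\pm$ be $e$ with its $i$th component multiplied by $\pm1$. On $E_\pm$ we have $e\cdot h=e^\pm\cdot\phi$. Therefore
\[
\langle(e\cdot h)^2\one_{\rm stable}\rangle
\ge c\sum_\pm\langle(e^\pm\cdot\phi)^2\one_E\rangle-2\zeta
\ge\frac{2c}{N^2}P(E)-2\zeta\ge N^{-C}.
\]

(b) Condition $x$ and $x'$ on stability, and put $k=\lceil4eD\log N\rceil$. The matrix $\langle h^{\otimes k}(h^{\otimes k})^\top\rangle$ has trace $1$ and rank at most $\binom{N+k-1}{k}$. Its squared Frobenius norm is $\langle\rho^{2k}\rangle$, where $\rho=h\cdot h'$. This gives Welch's bound \cite{Welch},
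\[
\langle\rho^{2k}\rangle\ge\left(\frac{k}{2eN}\right)^k.
\]
In the other direction, Eq.~(\ref{eq:tail}), Markov's inequality and part (a) give $\langle\rho^{4k}\rangle\le N^C(Ck/N)^{2k}$ for all $l$, with high probability. By the Paley--Zygmund inequality, $\rho^2\ge k/(4eN)$ has conditional probability at least $N^{-C}C^{-k}$. The event $|\rho|>1/4$ has negligible probability because $h$ is spread.
\end{proof}

\begin{lemma}\label{lem:abundant}
For each $l$, fix a width $w\in[\zeta,1]$, and an event $E$ and a vector $\phi$ on pairs $(x,x')$ that depend on $A$ only below layer $l$. For a unit $u$ in layer $l$, let
\[
E_u=E\cap\{x\text{ and }x'\text{ expose }u,\ |z_u(x)|\le w,\ |z_u(x')|\le w\}.
\]
With high probability, $M(E_u)\succeq(w/N)^CM(E)$ for all $u$. The exponent does not depend on $E$, $\phi$ or $w$.
\end{lemma}

\begin{proof}
Reveal $A_u$ first. Lemma \ref{lem:sieve}(b), with $V=(h,h')$ and $z_*=0$, imposes the two bounds on $z_u$. If $u=o$, we are done.

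Otherwise, reveal the remaining hidden units in order of layers. At each of them, apply Lemma \ref{lem:sieve}(a) to the incoming codes of the four runs, two for each input. These codes depend only on weights already revealed. The total factor is at least $(1-CT\theta)^{NL}\ge N^{-C}$.

It remains to make the two outputs differ. Let $h^{L,\pm}$ be the last codes of the two runs on an input, and put
\[
p_\pm=\tfrac12(h^{L,+}\pm h^{L,-}),\qquad \hat p_\pm=p_\pm/\|p_\pm\|.
\]
The two output fields are $A_o\cdot p_+\pm A_o\cdot p_-$.

If $l<L$, apply Lemma \ref{lem:sieve}(b) with width $N^{-1/2}/2$ to
\[
V=(\hat p_+(x),\hat p_-(x),\hat p_+(x'),\hat p_-(x')),\qquad z_*=(0,2,0,2).
\]
A nonzero $p_-$ has norm at least $N^{-1/2}$. So on each input the two fields have opposite signs and modulus at least $N^{-1/2}\ge T\theta$.

If $u=(L,j)$, then $A_o\cdot p_-=A_{o,j}/\sqrt N$. With high probability all $|A_{o,j}|$ are at least $N^{-9/8}$, and then $|A_o\cdot p_-|\ge N^{-13/8}\ge2T\theta$. Apply Lemma \ref{lem:sieve}(b) to $V=(\hat p_+(x),\hat p_+(x'))$, with $z_*=0$ and width $T\theta$.

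Multiplying the factors gives the claim. Over all $u$, Lemma \ref{lem:sieve} is used at most $(NL+1)^2=o(N^{3b})$ times.
\end{proof}

\section{Results and Discussion}
Permuting the units of a hidden layer, or negating one of them, does not change $f_W$ if the next layer is adjusted accordingly. We identify networks related in this way.

\begin{theorem}\label{thm:main}
Fix $b\ge2$ and $\nu<1/2$. There are a constant $C_b$ and a polynomial-time student with the following property. Suppose that $L$ and $\theta$ satisfy Eq.~(\ref{eq:range}), and that $K\ge N^{C_b}$ ensemble teachers answer each of $N^{C_b}$ random inputs. Then, with probability $1-o(1)$ over the teachers and the examples, the student outputs $J=\bar A$. Every weight is thus recovered to within $N^{-3b}$, and
\[
\epsilon_g(J)\le N^{-b}.
\]
\end{theorem}

\begin{proof}
\emph{Parameters.} We choose them in the following order. Each is bounded above and below by fixed powers of $N$.

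\begin{enumerate}
\item Apply Lemma \ref{lem:abundant} with $E=\{x\text{ is stable}\}$, $\phi=h$ and $w=\theta$. Together with Lemma \ref{lem:stable}(a), it gives $\lambda=N^{-C}$ such that, for all $u$,
\begin{equation}
\bigl\langle hh^\top\one\{x\text{ is stable, exposes }u,\ |a_u|\le1\}\bigr\rangle\succeq\lambda I .
\label{eq:design}
\end{equation}
Put $n_1=\lceil N^2L/\lambda^2\rceil$ and $s=1/(N^2n_1)$.

\item Choose $\xi$ with $C\sqrt{\xi/(s\lambda)}\le\delta/(N^3L)$. Then choose $\tau\le\xi$ so that the bound in Lemma \ref{lem:seed} is at most $\xi$.

\item Apply Lemma \ref{lem:abundant} with $E=H_l$, $\phi=1$ and $w=\tau\theta$. By Lemma \ref{lem:stable}(b), the term $\zeta$ is negligible compared with $P(H_l)$. Hence $P(E_u|H_l)\ge p_0$, where $p_0=(\tau\theta/N)^C/2$ does not depend on $D$. Put $n_2=\lceil N/p_0\rceil$.

\item Choose $D$ so large that $L^2n_2N^{-D/288}/\tau\to0$. Using Lemma \ref{lem:stable}(b), choose $n_3$ with $n_3P(H_l)\ge2n_2$ for all $l$.

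\item Use $\lceil N/\tau^2\rceil$ of the teachers.
\end{enumerate}

\emph{Learning rule.} Suppose that the layers of $\bar A$ below $l$ are known. The student can then test stability and compute $h$ on stable inputs. For $l\le L$ it does the following.

\begin{enumerate}
\item Draw $n_3$ pairs of examples and keep the first $n_2$ that lie in $H_l$. Call the first member $x$ of a kept pair a \emph{seed} if
\[
|\hat q(x,x')-\hat m(x)\hat m(x')|\ge\kappa(|h\cdot h'|)-\tau .
\]

\item Draw $n_1$ new examples and keep the stable ones. Discard a seed if its overlap with one of them has modulus outside $[s,1/4]$.

\item For each remaining seed, solve $J_u\cdot h\approx\theta\hat a(x)$ by least squares over the new inputs that it accepts. Round the solution to multiples of $\delta$. The resulting vectors, with repetitions up to sign removed, form layer $l$.
\end{enumerate}

For $l=L+1$ no seed is needed. The student draws $n_1$ examples, accepts the stable ones with $|\hat m|\le0.7$, and uses $\hat a=\mu^{-1}(\hat m)$. All steps take polynomial time and need only inverse-polynomial precision.

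\emph{Good events.} The following events are defined in terms of $A$ and the samples, without reference to earlier success of the student. With high probability they hold for all layers at once.

(i) All measured order parameters of stable inputs have error at most $\tau/10$. Indeed, the teachers are independent given $A$ and the inputs, so Hoeffding's inequality bounds each failure probability by $e^{-\Omega(N)}$.

(ii) There are $n_2$ kept pairs, by Chernoff's bound, and all of them are contracting. To see the latter, condition on the layers below $l$ and on a kept pair. The remaining layers of the hybrid network are still standard Gaussian. By Lemma \ref{lem:chain}(a) and Markov's inequality, the pair fails to be contracting with probability at most $2LN^{-D/288}/\tau$. The choice of $D$ allows a union bound.

(iii) For each hidden unit $u$, some kept pair exposes $u$ with both $|a_u|\le\tau$. This fails with probability at most $e^{-N}$ per unit. By Eqs.~(\ref{eq:plackett}) and (\ref{eq:expose}), the covariance of such a pair has modulus at least $\kappa(|h\cdot h'|)-\tau/2$. By (i), it supplies a seed.

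(iv) For each hidden unit, fix one such seed before the new examples are drawn. None of these seeds is discarded. The upper bound $1/4$ follows from Eq.~(\ref{eq:tail}). For $l\ge2$, all overlaps have modulus at least $1/N$, because $N$ is odd. For $l=1$, a given overlap has modulus below $s$ with probability at most $C\sqrt Ns$, and there are at most $Nn_1$ of them.

(v) For each $u$, the empirical version of the matrix in Eq.~(\ref{eq:design}), on the $n_1$ new inputs, is at least $\lambda I/2$. Its mean squared Frobenius error is at most $1/n_1$, so this fails with probability at most $4/(N^2L)$ per unit.

(vi) No weight of $A$ lies within $\delta/(N^3L)$ of a rounding boundary, and no two vectors $\bar A_u$ agree up to sign. The failure probability is $O(1/N)$.

\emph{Induction.} By (i), (ii) and Lemma \ref{lem:seed}, every seed satisfies the hypothesis of Lemma \ref{lem:read} for some unit $u$ of layer $l$ and some sign $\varsigma$. For a seed that exposes a unit, $u$ is that unit, because different $Z_u$ are independent.

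Take any seed that is not discarded. By Lemma \ref{lem:read}(a) and (v), the inputs it accepts have $\sum hh^\top\succeq n_1\lambda I/2$. By Lemma \ref{lem:read}(b), each of them satisfies
\[
|\theta\hat a(x)-\varsigma A_u\cdot h|\le C\theta\sqrt{\xi/s}.
\]
The least-squares solution is therefore within $C\theta\sqrt{\xi/(s\lambda)}\le\delta/(N^3L)$ of $\varsigma A_u$. By (vi), it rounds to $\varsigma\bar A_u$. By (iii) and (iv), every unit is obtained.

The rule commutes with signed permutations of the components of $h$, so the unknown order and signs of the earlier units do not matter. For the output unit, $m(x)=\mu(a_o)$ exactly, and the same least-squares estimate gives $\bar A_o$ with the correct sign.

Finally, $f_{\bar A}(x)=f_A(x)$ unless some field of $A$ has modulus at most $\delta\sqrt N$. Averaged over $A$, each field is standard normal. So the mean of $\epsilon_g(\bar A)$ is at most $(NL+1)\delta\sqrt N=o(N^{-b})$, and Markov's inequality finishes the proof.
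\end{proof}

We next show that it matters that the teachers answer the same inputs. A statistical query \cite{Kearns} of tolerance $\gamma$ returns the mean of a chosen function with values in $[-1,1]$, up to an arbitrary error of at most $\gamma$. In the protocol of \cite{MO}, an example is $(x,k,y_k(x))$ for a single teacher $k$, and each teacher supplies the same share of the examples. The case $\theta=0$ is learning from the true teacher. That case is essentially the result of \cite{Das}, whose argument we follow.

\begin{theorem}\label{thm:lower}
Let $L\le N^b$, let $K$ and $\theta\ge0$ be arbitrary, and put $\gamma=e^{-c\min(L,N)}$. Consider any student that makes at most $1/\gamma$ statistical queries of tolerance $\gamma$ about $(x,k,y_k(x))$. There are valid replies for which, with probability at least $1-C\gamma$ over the teachers, its generalization error is at least $1/2-\gamma$.
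\end{theorem}

\begin{proof}
Let $W$ have standard Gaussian weights, and let $|F|\le1$ be fixed. By Lemma \ref{lem:chain}(b), for a suitable $c$,
\[
\E_W\langle Ff_W\rangle^2\le\bigl\langle|\E_Wf_W(x)f_W(x')|\bigr\rangle\le C\gamma^4 .
\]
Write a query as $F_0(x,k)+yF_1(x,k)$. Its mean is the mean of $F_0$ plus
\[
\frac{1-2\nu}{K}\sum_k\langle F_1(\cdot,k)f_{B_k}\rangle .
\]
Each $B_k$ has standard Gaussian weights. By convexity, this term has mean square at most $C\gamma^4$, so its modulus exceeds $\gamma$ with probability at most $C\gamma^2$.

Fix the internal randomness of the student, and consider the run in which every reply is the mean of $F_0$. Its queries and its output do not depend on the teachers. All its replies are valid with probability at least $1-C\gamma$. Its output has correlation at most $\gamma$ with $f_A$, except with probability $C\gamma^2$.
\end{proof}

Consider $L=N$ and $\theta=\alpha/N^2$, with $\alpha$ between any inverse power of $N$ and $(\log N)^{1/3}$. By Proposition \ref{prop:error}, a teacher has mean error $(1-e^{-\alpha/\pi})/2+o(1)$. This covers the whole interval from $0$ to $1/2$. Throughout this range, the student of Theorem \ref{thm:main} recovers the true teacher in polynomial time. The student of Theorem \ref{thm:lower} stays at chance after exponentially many queries.

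The reason is as follows. One answer is the result of all $L$ layers, and its correlation with any fixed function of the input decays exponentially with depth. Whether a teacher deviates on an input that exposes $u$, however, is decided at $u$ alone. The later layers only transmit the deviation, with a sign. The covariance across teachers therefore does not decay with the number of layers above $u$. The same contraction of overlaps that causes the lower bound lets the student tell the layers apart in Lemma \ref{lem:seed}.

Gaussianity of the input was used only for the tail of the overlap, for $\langle h^0h^{0\top}\rangle=I/N$, and in event (iv). Both theorems therefore also hold for uniform $\pm1$ inputs, as in \cite{Das}.

The results have limits. The learning rule is a batch procedure, and its exponent $C_b$ is large. It handles individual examples, whereas Theorem \ref{thm:lower} concerns statistical queries. The two theorems thus give the usual evidence for a separation among all efficient students, but not a proof of one. We have not treated angles beyond Eq.~(\ref{eq:range}), or the ensemble of \cite{MO} that is built by reversing signs of weights. We also do not know whether two answers per input would suffice.

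\section{Conclusion}
We considered ensemble teachers that are independent perturbations of a random deep perceptron. When they answer common inputs, a polynomial-time student recovers all weights of the true teacher from their binary outputs. This holds at every polynomial depth, and for deep networks it holds even when the error of each teacher tends to $1/2$. With one answer per input, even from the true teacher, statistical-query learning has cost exponential in $\min(L,N)$. In the linear model, the differences among teachers are averaged away. In the deep model, they carry the information that makes efficient learning possible.

\appendix
\section{Direction cosines among codes}
When two codes pass through Gaussian layers, their overlaps form a Markov chain. Given $\rho_i$, the next overlap $\rho_{i+1}$ is the average of $N$ independent signs with mean $\kappa(R\rho_i)$. Here $R=1$ for one network on two inputs, and $R=R_B$ for $A$ and $B_k$. The following facts are versions of those in \cite{Das}.

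\begin{lemma}\label{lem:chain}
(a) If $|\rho_0|\le r\le1/2$, then $|\rho_i|\le3r/4$ for all $1\le i\le L$, except with probability $2Le^{-Nr^2/288}$.

(b) If $|\rho_0|\le1/2$ and $i\le L\le N^b$, then $|\E\kappa(R\rho_i)|\le(3/4)^i+e^{-cN}$.
\end{lemma}

\begin{proof}
(a) We have $\kappa(r)\le2r/3$. Apply Hoeffding's inequality with deviation $r/12$ at each step.

(b) Couple the chains started at $|\rho_0|$ and $-|\rho_0|$ monotonically, by generating their signs from the same uniform variables. While both lie in $[-1/2,1/2]$, their expected gap contracts by a factor $\kappa'(1/2)<3/4$ at each step. By (a), they leave this interval with probability at most $4Le^{-N/1152}$. The two chains are negatives of each other in law. So $|\E\kappa(R\rho_i)|$ is half the expected difference of the two values of $\kappa$, and the bound follows.
\end{proof}

Independent inputs satisfy $P(|h^0(x)\cdot h^0(x')|>r)\le2e^{-Nr^2/2}$. Hence, for $r\le1/2$ and jointly over inputs and weights,
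\begin{equation}
\Pr\bigl(|h^l(x)\cdot h^l(x')|>r\text{ for some }l\bigr)\le2(L+1)e^{-Nr^2/288}.
\label{eq:tail}
\end{equation}

\begin{lemma}\label{lem:frames}
With high probability, all frames used in Lemmas \ref{lem:stable} and \ref{lem:abundant} are spread.
\end{lemma}

\begin{proof}
Fix a hidden unit $u$ in layer $l$, and two independent inputs. We show that, except with probability $e^{-N^c}$ jointly over inputs and weights, all relevant unit vectors are defined, and those belonging to different inputs have overlap of modulus at most $4N^{-1/9}$. For one input, $p_+$ and $p_-$ are orthogonal, since their supports are disjoint. Markov's inequality and a union bound over the polynomially many frames then prove the lemma.

Fixing the output of $u$ changes an overlap in layer $l$ by at most $2/N$. Apply Lemma \ref{lem:chain}(a) with $r=N^{-1/4}$ before and after that layer. It shows that the codes of any run on $x$ and any run on $x'$ have overlap of modulus at most $N^{-1/4}$ in every layer. This also covers $\hat p_+$ when $l=L$.

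Now let $l<L$. In layer $l$, the two runs on one input differ in exactly one component. Distinct codes make an angle of at least $2/\sqrt N$, so they merge in the next layer with probability at most $e^{-\sqrt N/2}$. An overlap of at least $-1/2$ remains so in the next layer, except with probability $e^{-N/72}$. We may therefore condition on codes $g^\pm(x)$ in layer $L-1$ whose angle $\alpha$ lies in $[2/\sqrt N,2\pi/3]$, and likewise for $x'$ with angle $\alpha'$.

The components of $\sqrt Np_\pm(x)$ are then independent copies of
\[
X_\pm=\tfrac12\bigl(\sgn(v\cdot g^+)\pm\sgn(v\cdot g^-)\bigr),\qquad v\sim{\cal N}(0,I),
\]
with $\E X_+^2\ge1/3$ and $\E X_-^2=\alpha/\pi\ge N^{-1/2}/2$. Let $X$ be one of these variables for $x$, and let $X'$ be one for $x'$. Denote their second moments by $\sigma^2$ and $\sigma'^2$. We claim that
\begin{equation}
|\E XX'|\le N^{-1/9}\sigma\sigma'.
\label{eq:cross}
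\end{equation}
The bound on overlaps gives $|\E XX'|\le N^{-1/4}$, which suffices if $\sigma\sigma'\ge N^{-1/8}$. Otherwise it suffices to show that
\[
\E|XX'|\le C\sigma^2\sigma'^2\log^2N.
\]
If either variable is of type $X_+$, this is immediate. If both are of type $X_-$, note that $X_-\ne0$ implies $|v\cdot g^+|\le|v\cdot(g^+-g^-)|$. The right side is at most $\alpha\log N$, except with negligible probability. The pair $(v\cdot g^+(x),v\cdot g^+(x'))$ has bounded density, so $\E|XX'|\le C\alpha\alpha'\log^2N$. This proves Eq.~(\ref{eq:cross}).

The product $XX'$ is bounded by $1$ and has variance at most $\sigma\sigma'$. By Bernstein's inequality, the inner product of the corresponding vectors $p_\pm(x)$ and $p_\pm(x')$ has modulus at most $2N^{-1/9}\sigma\sigma'$, except with probability $2e^{-cN^{5/18}}$. By Chernoff's bound, their squared norms are at least $\sigma^2/2$ and $\sigma'^2/2$, except with probability $e^{-c\sqrt N}$. Their direction cosine therefore has modulus at most $4N^{-1/9}$.
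\end{proof}

\end{document}
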